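\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\pen}{\mathrm{pen}}

\title{A short proof of the oracle inequality\\ for adaptive covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the oracle inequality of Biscay, Lescornel and
Loubes for a covariance estimator selected with a data driven penalty. We observe
that its remainder dominates the risk of the empirical covariance matrix. The
result then follows from the triangle inequality and the computation of two
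expectations, without any concentration inequality. The proof holds for every
sample size, gives an explicit constant, and yields a smaller remainder under a
fourth moment assumption on the process.
\end{abstract}
\noindent{\bf Keywords}: covariance estimation, model selection, oracle inequality.

\section{Introduction}

Prediction of a random process, by kriging for instance, requires its covariance,
which usually has to be learned from data (see \cite{Cressie,Stein}). When
independent copies of the process are recorded on a fixed grid, Bigot, Biscay,
Loubes and Mu\~niz-Alvarez \cite{BBLM} project the empirical covariance onto models
built from a dictionary of functions, and choose the model by penalized least
squares. Their penalty involves an unknown variance. Biscay, Lescornel and Loubes
\cite{BLL} estimate this variance and show, in their Theorem~3.1, that an oracle
inequality still holds. Their proof adapts the method of Baraud \cite{Baraud}. It
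uses a deviation bound for quadratic forms from \cite{BBLM} and union bounds over
the models. It also controls the event where the variance is underestimated, by
means of the Rosenthal and von Bahr--Esseen inequalities.

We prove the same theorem without these tools. Let $\Sigma$ be the covariance matrix
on the grid and $S$ its empirical version. The selected estimator minimizes a
penalized distance to $S$. Hence, by the triangle inequality, the selection costs at
most a multiple of $\|S-\Sigma\|^2$, however many models there are. On the other
hand, the remainder in \cite{BLL} is always at least a constant times
$\E\|S-\Sigma\|^2$. These two facts give the theorem.

The closest earlier argument is due to Lescornel, Loubes and Chabriac \cite{LLC},
who treat the penalty given by unbiased risk estimation. The idea of comparing the
estimator with $S$ and discarding the penalty of the selected model is already in
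their proof. They compute the mean of the criterion exactly and then bound a cross
term. We replace both steps by a deterministic inequality, valid for any nonnegative
penalty. It is a penalized form of the classical argument for minimum distance
estimators (see \cite{Yatracos,DL}). The comparison of the remainder of \cite{BLL}
with the risk of $S$, which is what makes such an argument sufficient, is to our
knowledge new.

Section~\ref{s:model} fixes the setting and recalls the bound of \cite{LLC}. The
theorem is stated in Section~\ref{s:main} and its two ingredients in
Section~\ref{s:tech}. The Appendix contains the proofs, which use no result from the
papers cited above.

\section{Statistical model and notations}\label{s:model}

Let $(X(t))_{t\in T}$, $T\subset\R^d$, be a centered real process and let
$t_1,\dots,t_p\in T$ be fixed. The data $x_1,\dots,x_n$ are independent copies of
$x=(X(t_1),\dots,X(t_p))^\top$. We write $\|\cdot\|$ for the Frobenius norm of a
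matrix and the Euclidean norm of a vector, and we assume throughout that
$\E\|xx^\top\|^2<\infty$. Put
\[
\Sigma=\E[xx^\top],\qquad S=\frac1n\sum_{i=1}^n x_ix_i^\top .
\]

Let $(g_\lambda)_{\lambda\in\Lambda}$ be real functions on $T$ and let $\M$ be a
finite nonempty collection of finite subsets of $\Lambda$. For $m\in\M$, let $\Pi_m$
be the orthogonal projector of $\R^p$ onto the column space, assumed nonzero, of
$G_m=(g_\lambda(t_j))_{j\leqslant p,\,\lambda\in m}$. Define
\[
\Sigma_m=\Pi_m\Sigma\Pi_m,\qquad \widehat\Sigma_m=\Pi_mS\Pi_m .
\]
The map $A\mapsto\Pi_mA\Pi_m$ is idempotent and self-adjoint, so it is an orthogonal
projection of $\R^{p\times p}$. Under the isometry $\vect$, which stacks the columns
of a matrix, it becomes $P_m=\Pi_m\otimes\Pi_m$. Set $D_m=\Tr P_m\geqslant1$.

Let $y_i=\vect(x_ix_i^\top)$. Denote by $\mu=\vect(\Sigma)$ and $\Phi$ the mean and
the covariance matrix of $y_1$. Their empirical versions are $\bar y=\vect(S)$ and
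\[
\widehat\Phi=\frac1n\sum_{i=1}^n y_iy_i^\top-\bar y\,\bar y^\top
=\frac1n\sum_{i=1}^n (y_i-\bar y)(y_i-\bar y)^\top .
\]
The nonnegative numbers $\delta_m$ and $\widehat\delta_m$ are defined by
\begin{align*}
\delta_m^2D_m&=\Tr(P_m\Phi)=\E\|P_m(y_1-\mu)\|^2,\\
\widehat\delta_m^2D_m&=\Tr(P_m\widehat\Phi)
=\frac1n\sum_{i=1}^n\|P_m(y_i-\bar y)\|^2 .
\end{align*}
By Pythagoras' theorem, the quadratic risk of $\widehat\Sigma_m$ is
\[
R(m)=\|\Sigma-\Sigma_m\|^2+\frac{\delta_m^2D_m}{n}.
\]

Given a penalty $\pen:\M\to[0,\infty)$, which may depend on the data, the selected
estimator is $\widetilde\Sigma=\widehat\Sigma_{\widetilde m}$, where
\begin{equation}\label{e:select}
\widetilde m\in\underset{m\in\M}{\arg\min}
\left\{\frac1n\sum_{i=1}^n\|x_ix_i^\top-\widehat\Sigma_m\|^2+\pen(m)\right\}
\end{equation}
and ties are broken in any measurable way.

The penalty of \cite{BBLM} is $(1+\theta)\delta_m^2D_m/n$ with $\theta>0$. That of
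\cite{LLC} is $2\widehat\delta_m^2D_m/(n-1)$ with $n\geqslant3$. For the latter,
\cite[Theorem~4.3]{LLC} states that for every $a>0$,
\[
\E\|\Sigma-\widetilde\Sigma\|^2\leqslant
(1+a^{-1})\inf_{m\in\M}R(m)+(4+a)\frac{\Tr\Phi}{n}.
\]
We shall obtain a bound of this type for the estimator of \cite{BLL}, without trying
to optimize the constants, and deduce the theorem of \cite{BLL} from it.

\section{Main result: the adaptive oracle inequality}\label{s:main}

Fix $\theta>0$. The estimator of \cite{BLL} is given by \eqref{e:select} with
\begin{equation}\label{e:pen}
\pen(m)=(1+\theta)\frac{\widehat\delta_m^2D_m}{n}.
\end{equation}
Write
\[
C_{\inf}=\min_{m\in\M}\delta_m^2D_m,\qquad
\delta_{\sup}^2=\max_{m\in\M}\delta_m^2,\qquad
M_\beta=\big(\E\|xx^\top\|^\beta\big)^{2/\beta}.
\]

\begin{theo}\label{t:main}
Let $0<q\leqslant1$ and $n\geqslant1$, and let $\widetilde\Sigma$ be selected with
the penalty \eqref{e:pen}.
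\begin{enumerate}
\item[(i)] We have
\begin{equation}\label{e:short}
\Big(\E\|\Sigma-\widetilde\Sigma\|^{2q}\Big)^{1/q}\leqslant
(6+\theta)\left[\inf_{m\in\M}R(m)+\frac{\Tr\Phi}{n}\right].
\end{equation}
\item[(ii)] Suppose that $C_{\inf}>0$ and that $M_\beta<\infty$ for some
$\beta>\max(2(1+2q),3+2q)$. Let $2(1+2q)<\kappa<\min(\beta,2\beta-4)$. Given any
constants $c,c'>0$, define
\begin{align*}
\widetilde\Delta_\beta^q&=c\,\Big(\E\|xx^\top\|^\beta
\sum_{m\in\M}\delta_m^{-\beta}D_m^{-\beta/2}\Big)^{1-2q/\kappa},\\
\Delta_\kappa^q&=c'\,\E\|xx^\top\|^\kappa
\sum_{m\in\M}\delta_m^{-\kappa}D_m^{-(\kappa/2-1-q)} .
\end{align*}
Then, with $C=(6+\theta)\max(1,c^{-1/q})$,
\begin{multline}\label{e:BLL}
\Big(\E\|\Sigma-\widetilde\Sigma\|^{2q}\Big)^{1/q}\leqslant
C\inf_{m\in\M}\left(\|\Sigma-\Sigma_m\|^2+\frac{\delta_m^2D_m}{n}\right)\\
+\frac Cn\Big[\widetilde\Delta_\beta\big(M_\beta+\|\Sigma\|^2\big)
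+\delta_{\sup}^2\Delta_\kappa\Big].
\end{multline}
\end{enumerate}
\end{theo}

Part (ii) is Theorem~3.1 of \cite{BLL}, without the restriction
$n\geqslant n(\beta,\theta,C_{\inf},\Sigma)$ imposed there. In that paper
$c=c(\theta,\beta,q)$ and $c'=C(\theta,\kappa,q)$ are left unspecified. Whatever
their values, our $C$ depends only on $\theta$, $\beta$ and $q$, as required. One may
take $c=c'=1$ and $C=6+\theta$.

Part (i) is the stronger statement. It needs four moments of $x$, where (ii) assumes
more than six, and its remainder does not depend on $\M$. Since $\Tr\Phi/n$ is the
risk of $S$, neither \eqref{e:short} nor \eqref{e:BLL} asserts that selection
improves on $S$. This explains why no lower bound on the penalty is needed beyond
its sign.

The proof has two steps. We first bound the loss for each sample and take
expectations, which gives (i). We then check that the remainder in \eqref{e:BLL} is
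at least that in \eqref{e:short}.

\section{Technical results}\label{s:tech}

\subsection{A deterministic bound}

In \cite{BLL} the problem is embedded in a general regression model in $\R^{np^2}$,
whose observations may have different means. We do not treat that model. Here all the
matrices $x_ix_i^\top$ have mean $\Sigma$, and it suffices to control the averaged
noise $S-\Sigma$.

\begin{prop}\label{p:det}
For any nonnegative penalty, any sample and any $m\in\M$, the estimator defined by
\eqref{e:select} satisfies
\[
\|\Sigma-\widetilde\Sigma\|\leqslant
\|\Sigma-\Sigma_m\|+\sqrt{\pen(m)}+2\|S-\Sigma\| .
\]
\end{prop}

\subsection{Auxiliary moment lemma}

The following standard facts are all that we need about the law of the sample. The
second one is also used in \cite{BLL}, where it is called A1.

\begin{lem}\label{l:mom}
For all $m\in\M$ and $\beta\geqslant2$,
\begin{gather}
\E\|S-\Sigma\|^2=\frac{\Tr\Phi}{n},\qquad
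\E\big[\widehat\delta_m^2\big]\leqslant\delta_m^2,\label{e:means}\\
\delta_m^2D_m\leqslant\Tr\Phi\leqslant M_\beta .\label{e:chain}
\end{gather}
\end{lem}

\section{Appendix}

\subsection{Proof of Proposition \ref{p:det}}

Since $S$ is the average of the $x_ix_i^\top$, every matrix $A$ satisfies
\[
\frac1n\sum_{i=1}^n\|x_ix_i^\top-A\|^2
=\frac1n\sum_{i=1}^n\|x_ix_i^\top-S\|^2+\|S-A\|^2 .
\]
So $\widetilde m$ minimizes $\|S-\widehat\Sigma_m\|^2+\pen(m)$. As
$\pen(\widetilde m)\geqslant0$, and as $\widehat\Sigma_m$ is the orthogonal
projection of $S$ onto a subspace containing $\Sigma_m$,
\[
\|S-\widetilde\Sigma\|^2\leqslant\|S-\widehat\Sigma_m\|^2+\pen(m)
\leqslant\|S-\Sigma_m\|^2+\pen(m).
\]
Taking square roots and using the triangle inequality twice, we get
\begin{align*}
\|\Sigma-\widetilde\Sigma\|
&\leqslant\|\Sigma-S\|+\|S-\Sigma_m\|+\sqrt{\pen(m)}\\
&\leqslant2\|S-\Sigma\|+\|\Sigma-\Sigma_m\|+\sqrt{\pen(m)},
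\end{align*}
as claimed.\qed

\subsection{Proof of Theorem \ref{t:main}}

(i) Fix $m\in\M$ and apply Proposition~\ref{p:det} with the penalty \eqref{e:pen}.
The Cauchy--Schwarz inequality in $\R^3$, with the vector $(1,\sqrt{1+\theta},2)$,
gives
\[
\|\Sigma-\widetilde\Sigma\|^2\leqslant(6+\theta)
\left[\|\Sigma-\Sigma_m\|^2+\frac{\widehat\delta_m^2D_m}{n}+\|S-\Sigma\|^2\right].
\]
By \eqref{e:means}, the bracket has expectation at most $R(m)+\Tr\Phi/n$. Minimizing
over $m$ proves \eqref{e:short} for $q=1$. The case $q<1$ follows from Jensen's
inequality $(\E Z^q)^{1/q}\leqslant\E Z$, applied to
$Z=\|\Sigma-\widetilde\Sigma\|^2$.

\medskip\noindent
(ii) By \eqref{e:chain}, for every $m\in\M$,
\[
\E\|xx^\top\|^\beta\,\delta_m^{-\beta}D_m^{-\beta/2}
=\left(\frac{M_\beta}{\delta_m^2D_m}\right)^{\beta/2}\geqslant1 .
\]
Since $1-2q/\kappa>0$, it follows that $\widetilde\Delta_\beta^q\geqslant c$. Using
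\eqref{e:chain} again,
\[
\Tr\Phi\leqslant M_\beta\leqslant c^{-1/q}\,\widetilde\Delta_\beta M_\beta .
\]
Inserting this in \eqref{e:short} yields \eqref{e:BLL}, whose remaining terms are
nonnegative.\qed

\begin{proof}[Proof of Lemma \ref{l:mom}]
By independence, $\bar y$ has mean $\mu$ and covariance matrix $\Phi/n$. Hence
$\E\|S-\Sigma\|^2=\E\|\bar y-\mu\|^2=\Tr\Phi/n$ and
\[
\E\widehat\Phi=(\Phi+\mu\mu^\top)-(\Phi/n+\mu\mu^\top)=(1-1/n)\Phi .
\]
Thus $\E[\widehat\delta_m^2]=(1-1/n)\delta_m^2$, and \eqref{e:means} holds. Next,
$P_m$ is a contraction, so
\[
\delta_m^2D_m=\E\|P_m(y_1-\mu)\|^2\leqslant\E\|y_1-\mu\|^2=\Tr\Phi .
\]
Finally $\Tr\Phi=\E\|xx^\top\|^2-\|\Sigma\|^2\leqslant M_\beta$ by Jensen's
inequality, which completes \eqref{e:chain}.
\end{proof}

\begin{rem}
Although we did not need it, the last term in \eqref{e:BLL} also dominates the risk
of $S$. Let $q\leqslant1$ and $\kappa\geqslant2$, with $M_\kappa<\infty$ and
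$C_{\inf}>0$. Keeping one term of the sum, then using \eqref{e:chain} and
$D_m\geqslant1$, we find
\[
\Delta_\kappa^q\geqslant
c'\left(\frac{M_\kappa}{\delta_m^2D_m}\right)^{\kappa/2}D_m^{1+q}
\geqslant c'\left(\frac{M_\kappa}{\delta_m^2}\right)^{q}.
\]
Hence $\delta_{\sup}^2\Delta_\kappa\geqslant(c')^{1/q}\Tr\Phi$. The proof of (i) is
unchanged if $\delta_m$ replaces $\widehat\delta_m$ in the penalty. So the argument
also gives, for $q\leqslant1$, the oracle inequality of \cite{BBLM} for a known
variance, in the form recalled in \cite[Theorem~2.1]{BLL}.
\end{rem}

\begin{thebibliography}{9}

\bibitem{Baraud}
Y.~Baraud.
Model selection for regression on a fixed design.
\emph{Probab. Theory Related Fields}, 117:467--493, 2000.

\bibitem{BBLM}
J.~Bigot, R.~Biscay, J.-M. Loubes and L.~Mu\~niz-Alvarez.
Nonparametric estimation of covariance functions by model selection.
\emph{Electron. J. Stat.}, 4:822--855, 2010.

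\bibitem{BLL}
R.~Biscay, H.~Lescornel and J.-M. Loubes.
Adaptive covariance estimation with model selection.
arXiv:1203.0107, 2012.

\bibitem{Cressie}
N.~A.~C. Cressie.
\emph{Statistics for Spatial Data}.
Wiley, New York, 1993.

\bibitem{DL}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}.
Springer, New York, 2001.

\bibitem{LLC}
H.~Lescornel, J.-M. Loubes and C.~Chabriac.
Unbiased risk estimation method for covariance estimation.
\emph{ESAIM Probab. Stat.}, 18:251--264, 2014.
We refer to the version arXiv:1112.4735.

\bibitem{Stein}
M.~L. Stein.
\emph{Interpolation of Spatial Data: Some Theory for Kriging}.
Springer, New York, 1999.

\bibitem{Yatracos}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
\emph{Ann. Statist.}, 13:768--774, 1985.

\end{thebibliography}

\end{document}
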